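# Mapping Equivalence at Finite Length: Thresholds and Rates for Symbolic Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The peaks in the correlation function of a symbolic sequence depend on how the symbols are mapped to vectors. A theorem of Wang and Schonfeld states that, as the length tends to infinity, only scaled rotations preserve them. We give finite-length results for the cyclic correlation over $q\ge3$ symbols, requiring local extrema to be preserved for all sequences of one length $N$. A transformation of $\mathbb R^n$, $n\ge2$, that does so for every mapping is a similarity as soon as $N\ge4$, and this threshold is optimal. For one nonconstant mapping, the extrema determine the normalized squared distances to within $112/N$, which is the optimal worst-case order. For almost every mapping the error is $N^{-q(q-1)/2+o(1)}$. We also characterize the mappings determined exactly at a finite length. For the Fourier spectrum, the error is at most $\exp(-N^{1/7})$ for large $N$.

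# I. Introduction

A DNA or protein sequence must be converted into numbers before its correlation or spectrum can be computed. Many conversions are in use, including the indicator mapping of Voss [2] and the simplex mapping of Silverman and Linsker [3]. Periodicities are then read from the peaks and valleys of the output. It is therefore important to know which changes of mapping leave these in place.

Wang and Schonfeld [1] called such a change *weakly equivalent*. Their Theorem 4 states that scaled rotations are the only weakly equivalent transformations for the correlation function when the length tends to infinity. It gives neither a sufficient length nor a rate. Coward [4], Rushdi et al. [5] and Wang et al. [6] studied mappings whose spectra agree or are proportional, which is a stronger requirement. Arias-Castro [7] and Arias-Castro et al. [8] studied recovery of a configuration from comparisons of single distances. There the precision comes from having many points, whereas our alphabet is fixed. We know of no later work that sharpens the weak equivalence theorem of [1].

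Several questions remain. Is the limit necessary? How far apart can two equivalent mappings be at a given length? Can a finite length determine a mapping exactly?

We study these questions for the cyclic correlation over $q\ge3$ symbols, with equivalence required on all sequences of length $N$. In Section II-A, we replace the limit by any single $N\ge4$ for transformations that act on all mappings into $\mathbb R^n$, $n\ge2$, and by any $N\ge6$ for $n=1$. In Section II-B, we fix one mapping and obtain the worst-case and almost-everywhere rates. In Section II-C, we characterize exact recovery. Section III treats the Fourier spectrum, where our upper and lower bounds do not match. Section IV gives genomic examples, and Section V concludes.

# II. Euclidean Mapping Equivalence at Finite Length

Let $\mathcal A$ be an alphabet of $q\ge3$ symbols. For a mapping $f:\mathcal A\to\mathbb R^n$ and a sequence $w\in\mathcal A^N$, put $x_t=f(w_t)$. Positions, lags and frequencies are taken modulo $N$. With $\zeta=e^{2\pi i/N}$, the correlation and the spectrum are

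$$r_l=\frac1N\sum_t\langle x_t,x_{t+l}\rangle,\qquad S_l=\frac1{N^2}\Big|\sum_t x_t\zeta^{lt}\Big|^2 .$$

Here $|\cdot|$ is the Euclidean norm. As in [1], $l$ is a local maximum of $r$ if $r_l\ge r_{l\pm1}$, and likewise for minima and for $S$.

*Definition 1:* A mapping $g$, into any Euclidean space, is *$N$-weakly equivalent to $f$* if, for every $w\in\mathcal A^N$, each local maximum (minimum) under $f$ is a local maximum (minimum) under $g$. A transformation $T:\mathbb R^n\to\mathbb R^m$ is *$N$-weakly equivalent* if $T\circ f$ is $N$-weakly equivalent to $f$ for every $f:\mathcal A\to\mathbb R^n$. The operator is the correlation unless stated otherwise.

These are the quantifiers used in the proof of [1, Theorem 4]. If three consecutive values are equal under $f$, the middle one is both a maximum and a minimum, so they are equal under $g$. We call this a *tie*.

A *similarity* is a map $x\mapsto Lx+x_0$ with $L^TL=\lambda^2I$, $\lambda\ge0$. Since

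$$r_l=r_0-\frac{E_l}{2N},\qquad E_l=\sum_t|x_t-x_{t+l}|^2,\tag{1}$$

every similarity is $N$-weakly equivalent. In particular, translations must be added to the scaled rotations listed in [1].

### *A. Equivalent Transformations: The Shortest Length*

We begin with a lemma of classical type. It uses standard ideas on orthogonal additivity [9] and on rectangles (compare [8]).

*Lemma 1:* Let $n\ge2$ and $T:\mathbb R^n\to\mathbb R^m$. For $x,u,v\in\mathbb R^n$, write $u'=T(x+u)-T(x)$ and $v'=T(x+v)-T(x)$. Then $T$ is a similarity if either of the following holds for all $x,u,v$:

$$\langle u,v\rangle=0\ \Rightarrow\ \langle u',v'\rangle=0;\tag{2}$$

$$\langle u,v\rangle\,\langle u',v'\rangle\ge0.\tag{3}$$

*Proof:* Assume (2), and let $y_0,\dots,y_3$ be the images of consecutive vertices of a rectangle. The sum of the squared sides minus the sum of the squared diagonals is $|y_0-y_1+y_2-y_3|^2$. It vanishes by Pythagoras' theorem at the four corners. Hence $\tau(u)=T(x+u)-T(x)$ satisfies $\tau(u+v)=\tau(u)+\tau(v)$ for $u\perp v$.

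Given $u$, choose $v\perp u$ with $|v|=|u|$. Applying (2) to $u+v$ and $u-v$ gives $|\tau(u)|^2+\langle\tau(v),\tau(-v)\rangle=0$. Adding these identities for the pairs $(\pm u,v)$ and $(\pm v,u)$ yields

$$|\tau(u)+\tau(-u)|^2+|\tau(v)+\tau(-v)|^2=0 .$$

So $T$ preserves midpoints, and $L=T-T(0)$ is additive. If $|u|=|v|$, then $u+v\perp u-v$, whence $|Lu|=|Lv|$. Thus $|Lu|^2=\phi(|u|^2)$, where $\phi$ is nonnegative and, by Pythagoras' theorem, additive. Therefore $\phi(s)=\lambda^2s$. It follows that $L$ is continuous, hence linear, and $T$ is a similarity.

Now assume (3). It suffices to prove continuity, since (2) then follows by replacing $v$ with $v\pm\epsilon u$. By (3), the open ball with diameter $[y,z]$ is sent into the closed ball with diameter $[Ty,Tz]$. So $T$ is locally bounded. If $T$ is discontinuous at $x$, there are $x_j\to x$ with $(x_j-x)/|x_j-x|\to\hat e$ and $Tx_j-Tx\to\eta\ne0$. Applying (3) at the vertices $x$ and $x_j$, respectively, and passing to the limit gives

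$$\langle z-x,\hat e\rangle<0\Rightarrow\langle Tz-Tx,\eta\rangle\le0,\qquad \langle z-x,\hat e\rangle>0\Rightarrow\langle Tz-Tx,\eta\rangle\ge|\eta|^2 .$$

A ball with a diameter in the hyperplane $x+\hat e^\perp$ meets both sides of it. Hence any two distinct points of the hyperplane have images at least $|\eta|$ apart. As $n\ge2$, this contradicts local boundedness. ■

*Theorem 1:* Let $T:\mathbb R^n\to\mathbb R^m$ be an arbitrary map.

(a) Suppose that $n\ge2$ and $N\ge4$, or that $n=1$ and $N\ge6$. Then $T$ is $N$-weakly equivalent if and only if it is a similarity. For $n\ge2$, it is enough that strict local minima remain local minima.

(b) For $N\le3$, every $T$ is $N$-weakly equivalent. For $q=3$ and $N\in\{4,5\}$, so is the helix $T(t)=(\cos t,\sin t,2t)$.

(c) For $n\ge2$ and $N\ge4$, $T$ is $N$-weakly equivalent for the spectrum if and only if it is a similarity with $T(0)=0$.

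*Proof:* Sufficiency in (a) and (c) is immediate. Take distinct symbols $a,b,c$ and put $u=f(b)-f(a)$, $v=f(c)-f(a)$. Let $u',v'$ be the corresponding vectors for $T\circ f$. Unlisted positions carry $a$. By (1), we may compute correlations after translating the value of $a$ to zero.

(a) If $\langle u,v\rangle>0$, put $b$ at position 0 and $c$ at 2. Then $r_0>0$, $r_1=0$, and $r_2$ is a positive multiple of $\langle u,v\rangle$. Lag 1 is a strict minimum, so $\langle u',v'\rangle\ge0$. If $\langle u,v\rangle<0$, put $c$ at 1 instead. Then $Nr_1=\langle u,v\rangle$ and $r_2=0$. Lag 1 is again a strict minimum, so $\langle u',v'\rangle\le0$. This proves (3), and Lemma 1 settles $n\ge2$.

For $n=1$, we show that $T$ preserves midpoints. For $N\ge8$, put $b$ at 0 and 2, and $c$ at 4. Then $r_1=r_3=0$ and $Nr_2=|u|^2+\langle u,v\rangle$. For $N=7$, put $b$ at 0 and 3, and $c$ at 6. Then $r_2=0$ and $Nr_3=Nr_4=|u|^2+\langle u,v\rangle$. In both cases $v=-u$ gives a tie, so $|u'|^2+\langle u',v'\rangle=0$. Exchanging $b$ and $c$ and adding gives $u'+v'=0$.

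For $N=6$, put $\Delta_j=T(x+js)-T(x+(j-1)s)$. The sequence $babcaa$ has $6r_2=6r_4=|u|^2$ and $6r_3=2\langle u,v\rangle$. Its tie at $u=2v$ shows that all $|\Delta_j|$ are equal. The sequence $babaca$ has $r_1=r_3=0$ and $6r_2=|u|^2+2\langle u,v\rangle$. Its tie at $u=-2v$ gives

$$|\Delta_2+\Delta_3|^2=2\langle\Delta_1,\Delta_2+\Delta_3\rangle,\qquad|\Delta_1+\Delta_2|^2=2\langle\Delta_3,\Delta_1+\Delta_2\rangle .$$

Adding, we get $\langle\Delta_1,\Delta_3\rangle=|\Delta_1|^2$, so $\Delta_1=\Delta_3$. Likewise $\Delta_2=\Delta_4$. Thus $\Delta_1+\Delta_2=\Delta_3+\Delta_4$, and midpoints are preserved.

In every case $L=T-T(0)$ is additive. By (3), $|Lx|$ is nondecreasing for $x>0$. So $L$ is bounded on $[0,1]$ and hence linear, which for $n=1$ makes $T$ a similarity.

(b) We have $r_l=r_{-l}$ and $r_0\ge r_1$, with equality only for a constant numerical sequence. This settles $N\le3$. For $N=4,5$, only the sign of $E_1-E_2$ remains to be checked. With at most two symbols present, this quantity is a multiple of one squared distance. If $b$ and $c$ each occur once, it is a multiple of $\langle u,v\rangle$. Up to shifts and renaming, the other sequences are $abbcc$, $abcbc$ and $abccb$. They give $-2|u-v|^2$, $2|u-v|^2$ and $2(|u|^2-|v|^2)$.

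The helix preserves all these signs. Its squared chord length $2-2\cos s+4s^2$ increases strictly with $|s|$, and $|\langle u',v'\rangle-4uv|\le|uv|$.

(c) Put $b$ at 0 and $c$ at 1. For $l\ne0$, $N^2S_l=|u|^2+|v|^2+2\langle u,v\rangle\cos(2\pi l/N)$. If $u\perp v$, the frequencies 1, 2, 3 are tied. Since $\cos(2\pi/N)\ne\cos(4\pi/N)$, we obtain (2), and Lemma 1 applies. The zero sequence has a constant spectrum. So does its image, which forces $T(0)=0$. ■

Strong equivalence in the sense of [1] implies weak equivalence. In the range of (a), the linearity assumption of [1, Theorem 1] can therefore be dropped, provided translations are allowed.

### *B. Equivalent Mappings: Rate of Convergence*

In applications, one compares two given mappings. Let $p=q(q-1)/2$, and let $D_f\in\mathbb R^p$ list the numbers $|f(a)-f(b)|^2$ over the pairs $e=\{a,b\}$. Write $\mathbf 1_e$ for the coordinate vectors.

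*Definition 2:* For nonconstant $f$ and $g$, put $d_f=D_f/\|D_f\|_\infty$ and $\delta(f,g)=\|d_f-d_g\|_\infty$. The *width* $\omega_N(f)$ is the supremum of $\delta(f,g)$ over all nonconstant $g$ that are $N$-weakly equivalent to $f$.

Thus $\delta(f,g)=0$ means that the two labeled configurations are similar. The next lemma turns weak equivalence into integer inequalities, losing only an absolute factor in $N$.

*Lemma 2:* Let $\xi$ range over $\mathbb Z^p$.

(a) If $\xi\cdot D_f$ and $\xi\cdot D_g$ have the same sign ($-$, $0$ or $+$) whenever $\|\xi\|_1\le2N$, then $g$ is $N$-weakly equivalent to $f$.

(b) If $g$ is $N$-weakly equivalent to $f$ and $\|\xi\|_1\le N/28$, then $\xi\cdot D_f\ge0$ implies $\xi\cdot D_g\ge0$.

*Proof:* By (1), $2N(r_l-r_{l+1})=\xi\cdot D_f$, where $\|\xi\|_1\le2N$ and $\xi$ depends only on $w$ and $l$. This proves (a).

For (b), fix a symbol $o$, translate so that $f(o)=0$, and put $G_{ab}=\langle f(a),f(b)\rangle$. Consider the blocks

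$$P_{ab}=a\,o\,b\,o\,o\,o,\qquad M_{ab}=b\,a\,o\,o\,b\,o\,o\,o .$$

They contribute $(0,G_{ab},0)$ and $(G_{ab},0,G_{ab})$ to $N(r_1,r_2,r_3)$. Each ends in $ooo$, so concatenated blocks do not interact at these lags.

Now $D_f(\{a,b\})=G_{aa}+G_{bb}-2G_{ab}$. Use the string $P_{aa}P_{bb}M_{ab}M_{ab}$ for each positive unit of $\xi_{\{a,b\}}$, and $M_{aa}M_{bb}P_{ab}P_{ab}$ for each negative unit. Both have length 28. After padding with $o$, we have a sequence of length $N$ for which

$$N(r_2-r_1)=N(r_2-r_3)=\xi\cdot D_f\quad\text{for every mapping }f.$$

Lag 2 is a local maximum exactly when this number is nonnegative. ■

For $H\ge1$, let $Q_f(H)$ be the least positive integer $Q$ such that every coordinate of $Qd_f$ is within $1/H$ of an integer. Put

$$\psi_f(H)=\frac1{H\,Q_f(H)} .$$

One coordinate of $d_f$ is 1, so Dirichlet's theorem gives $H^{-p}\le\psi_f(H)\le H^{-1}$ for integer $H$. We call $f$ *commensurable* if $d_f\in\mathbb Q^p$.

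We use Banaszczyk's theorem [10]: if the dual of a full-rank lattice in $\mathbb R^p$ has no nonzero vector shorter than 1, then every point of $\mathbb R^p$ is within $p/2$ of the lattice. The lower bound in (b) below uses an idea of Frank and Tardos [11], who controlled the signs of integer forms by simultaneous approximation.

*Theorem 2:* Let $f$ be nonconstant, and put $C=112\,p^{3/2}$.

(a) For every $N$, $\omega_N(f)\le112/N$. For every $N$, some injective real-valued mapping has width at least $1/(20N)$.

(b) For $N\ge C$, $\omega_N(f)\le2\psi_f(N/C)$. If the $q$ values of $f$ are affinely independent and $f$ is not commensurable, then for all large $N$

$$\psi_f(5N)\le\omega_N(f)\le2\psi_f(N/C).\tag{4}$$

*Proof:* Write $d=d_f$, and choose $e_0$ with $d(e_0)=1$. For the upper bounds, let $g$ be nonconstant and $N$-weakly equivalent to $f$.

(a) As $\delta\le1$, we may assume $N\ge56$. Put $M=\lfloor N/56\rfloor\ge N/112$, and choose $e_1$ with $d_g(e_1)=1$. Apply Lemma 2(b) to

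$$\lceil Md(e)\rceil\mathbf 1_{e_0}-M\mathbf 1_e\qquad\text{and}\qquad M\mathbf 1_e-\lfloor Md(e)\rfloor\mathbf 1_{e_1}.$$

This gives $\lfloor Md(e)\rfloor\le Md_g(e)\le\lceil Md(e)\rceil$, so $\delta(f,g)\le1/M$.

Next let $f_t$ take the values $0,1,t,\dots,t^{q-2}$. For $\|\xi\|_1\le2N$, $\xi\cdot D_{f_t}$ is an integer polynomial in $t$ whose coefficients have absolute sum at most $8N$. On $0<t\le1/(10N)$, it either vanishes identically or has the sign of its lowest-order term. By Lemma 2(a), the mappings with $t=1/(10N)$ and $t'=1/(20N)$ are equivalent. For this pair, $\delta\ge(1-t')^2-(1-t)^2\ge1/(20N)$.

(b) Put $H=N/C$ and $Q=Q_f(H)$. A tilde denotes deletion of the coordinate $e_0$. Lemma 2(b), applied to $\mathbf 1_{e_0}-\mathbf 1_e$, gives $d_g(e_0)=1$. We must therefore bound $\eta=\tilde d_g-\tilde d$, which we may assume is nonzero. Consider the dual pair of lattices

$$\Lambda=\{(Q\,\xi\cdot d,\ \tilde\xi/H):\xi\in\mathbb Z^p\},\qquad\Lambda^*=\{(z_{e_0}/Q,\ H(\tilde z-z_{e_0}\tilde d)):z\in\mathbb Z^p\}.$$

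Every nonzero vector of $\Lambda^*$ has length at least 1. This is clear if $z_{e_0}=0$ or $|z_{e_0}|\ge Q$, and otherwise it follows from the minimality of $Q$. Hence some point of $\Lambda$ is within $p/2$ of $(p/2,\,-p\eta/|\eta|)$. The corresponding $\xi$ satisfies

$$0\le\xi\cdot d\le p/Q,\qquad\tilde\xi\cdot\eta\le-pH|\eta|/2,\qquad|\tilde\xi|\le3pH/2 .$$

Since $|\xi_{e_0}|\le p+\|\tilde\xi\|_1$, we have $\|\xi\|_1\le p+3p^{3/2}H\le N/28$. Lemma 2(b) now gives

$$0\le\xi\cdot d_g\le p/Q-pH|\eta|/2 .$$

Thus $\delta(f,g)\le|\eta|\le2/(HQ)$.

For the lower bound, put $Q=Q_f(5N)$ and $\psi=\psi_f(5N)$. Write $d=z/Q+\rho$, with $z\in\mathbb Z^p$, $\rho_{e_0}=0$ and $0<\|\rho\|_\infty\le\psi$. Set

$$d^*=d+\psi\rho/\|\rho\|_\infty=z/Q+s\rho,$$

so that $s>1$ and $\|s\rho\|_\infty\le2\psi$. If $\|\xi\|_1\le2N$, then $|\xi\cdot s\rho|\le4/(5Q)$. So $\xi\cdot d$ and $\xi\cdot d^*$ both have the sign of the integer $\xi\cdot z$ when it is nonzero, and that of $\xi\cdot\rho$ otherwise. In particular, $0\le d^*(e)\le d^*(e_0)=1$.

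Fix a symbol $o$. The Gram matrix with entries $\frac12(d(oa)+d(ob)-d(ab))$, for $a,b\ne o$ and $d(aa)=0$, is positive definite by affine independence. Since $\psi\to0$, the matrix formed from $d^*$ is also positive definite for large $N$. Hence $d^*=d_g$ for some $g:\mathcal A\to\mathbb R^{q-1}$. This $g$ is equivalent to $f$ by Lemma 2(a), and $\delta(f,g)=\psi$. ■

The typical rate is much faster than $1/N$, and it requires no affine independence. We use a theorem of Kleinbock and Margulis [12], together with its equivalent form under Khintchine's transference principle. Suppose that $y=(1,y_1,\dots,y_s)$ consists of real analytic functions on a ball, linearly independent over $\mathbb R$. Then at almost every point, for each $\epsilon>0$, there is $c>0$ such that

$$|\xi\cdot y|\ge c\|\xi\|_1^{-s-\epsilon},\qquad\max_j\operatorname{dist}(Qy_j,\mathbb Z)\ge cQ^{-1/s-\epsilon}\tag{5}$$

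for all nonzero $\xi\in\mathbb Z^{s+1}$ and all integers $Q\ge1$.

*Corollary 1:* For each $n\ge1$ and Lebesgue-almost every $f:\mathcal A\to\mathbb R^n$,

$$\omega_N(f)=N^{-p+o(1)} .$$

The same holds if $g$ is required to take values in $\mathbb R^n$.

*Proof:* Almost every $f$ has a unique longest pair, and $f\mapsto d_f$ is analytic on a ball around such a point. The polynomials $D_f(\{a,b\})$ are linearly independent, since each has its own cross term $\langle f(a),f(b)\rangle$. So (5) holds almost everywhere with $y=d_f$ and $s=p-1$.

The second inequality gives $Q_f(H)\ge H^{p-1-o(1)}$, and Theorem 2(b) gives the upper bound. By the first inequality and Lemma 2(a), every $g$ with $\delta(f,g)<c(2N)^{-p-\epsilon}$ is equivalent to $f$. The continuous map $g\mapsto d_g$ is nonconstant on every ball around $f$. Hence all small values of $\delta(f,g)$ occur with $g:\mathcal A\to\mathbb R^n$, which gives the lower bound. ■

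### *C. Equivalent Mappings: Exact Rigidity*

The width can vanish at a finite length. Call $\xi\in\mathbb Z^p$ a *relation* of $f$ if $\xi\cdot D_f=0$.

*Theorem 3:* For nonconstant $f$, the following are equivalent.

1) $\omega_N(f)=0$ for some $N$.
2) $\omega_N(f)=0$ for all large $N$.
3) Every nonconstant $g$ that satisfies all relations of $f$ has $\delta(f,g)=0$.

If $Zd_f\in\mathbb Z^p$ for a positive integer $Z$, then $\omega_N(f)=0$ for $N\ge56Z$. If the values of $f$ are affinely independent, the three conditions hold exactly when $f$ is commensurable.

*Proof:* The relations form a finitely generated group. For large $N$, Lemma 2(b) applies to its generators and their negatives. So 3) implies 2), which implies 1).

If $g$ violates 3), consider $g_s(a)=(f(a),\sqrt s\,g(a))$. Then $D_{g_s}=D_f+sD_g$ is not proportional to $D_f$ for $s>0$. For fixed $N$ and small $s$, the finitely many signs in Lemma 2(a), including the zeros, are unchanged. Hence 1) fails.

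If $Zd_f$ is integral and $d_f(e_0)=1$, the relations $Z\mathbf 1_e-Zd_f(e)\mathbf 1_{e_0}$ have $\ell^1$ norm at most $2Z$ and force $d_g=d_f$. The last assertion follows from this and (4). ■

# III. Spectral Mapping Equivalence at Finite Length

For the spectrum, the loss of weak equivalence with growing length was observed experimentally in [1]. We show that it is faster than any power of $N$, uniformly in the mapping. Let $\hat\omega_N(f)$ be the width for the spectrum, and put

$$k=\lceil N^{1/7}\rceil,\quad\varepsilon=4\cdot8^{-k},\quad\nu=\lfloor\sqrt N\rfloor,\quad\varphi(t)=\big(\zeta^{(\nu-1)t},\zeta^{\nu t},\zeta^{(\nu+1)t}\big).$$

The following auxiliary lemma is proved in the Appendix.

*Lemma 3:* Let $N$ exceed an absolute constant. Let $y\in\mathbb C^3$ with $|y|\le2$, and let $X\subset\mathbb Z_N$ have at most $2\sqrt N$ elements. Then some $B\subset\mathbb Z_N\setminus X$ with at most $\sqrt N$ elements satisfies $|y-\sum_{t\in B}\varphi(t)|\le\varepsilon$.

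*Theorem 4:* There is an absolute $N_0$ such that $\hat\omega_N(f)\le\exp(-N^{1/7})$ for all $N\ge N_0$ and all nonconstant $f$. For almost every $f:\mathcal A\to\mathbb R^n$, there is $c>0$ with $\hat\omega_N(f)\ge cq^{-3N}$ for all large $N$.

*Proof:* Let $g$ be nonconstant and equivalent to $f$. Scale both to diameter one, and put $\ell_f=\sqrt{d_f}$ and $\ell_g=\sqrt{d_g}$. Take pairs $e=\{a,b\}$ and $e'=\{a',b'\}$, and numbers $\alpha,\beta\in[0,1]$. For each symbol $\sigma$, define $y_\sigma\in\mathbb R^3$ as follows. Its middle coordinate is $\alpha(1_{\sigma=a}-1_{\sigma=b})$, and both outer coordinates are $\beta(1_{\sigma=a'}-1_{\sigma=b'})$. Then $\sum_\sigma y_\sigma=0$.

Applying Lemma 3 successively, choose disjoint sets $B_\sigma$ with targets $y_\sigma$, for $\sigma\in\{b,a',b'\}\setminus\{a\}$. Put $\sigma$ on $B_\sigma$ and $a$ elsewhere. For $l\ne0$, the Fourier sum is $\sum_\sigma(f(\sigma)-f(a))\sum_{t\in B_\sigma}\zeta^{lt}$. Its norm is within $3\varepsilon$ of $\alpha\ell_f(e)$ at $l=\nu$, and within $3\varepsilon$ of $\beta\ell_f(e')$ at $l=\nu\pm1$. The same holds for $g$. Preservation of a maximum at $\nu$ gives

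$$\alpha\ell_f(e)\ge\beta\ell_f(e')+6\varepsilon\ \Rightarrow\ \alpha\ell_g(e)\ge\beta\ell_g(e')-6\varepsilon .$$

Take $e$ longest for $f$, $\beta=1$ and $\alpha=\ell_f(e')+6\varepsilon$. This gives $\ell_g(e')\le\ell_f(e')+12\varepsilon$. Next take $e'$ longest for $g$, $\alpha=1$ and $\beta=\ell_f(e)-6\varepsilon$. This gives $\ell_g(e)\ge\ell_f(e)-12\varepsilon$. Each bound is trivial when the chosen parameter leaves $[0,1]$. Hence $\delta(f,g)\le24\varepsilon\le e^{-k}$ for large $N$.

For the lower bound, the differences $S_l-S_{l+1}$ give at most $Nq^N$ real quadratic forms in $f$. Discard the zero forms and scale the others to operator norm one. Each then has second derivative $\pm2$ in some unit direction. By Fubini's theorem, the part of a fixed ball where it has modulus at most $q^{-3N}$ has measure $O(q^{-3N/2})$.

By the Borel–Cantelli lemma, for almost every $f$ and all large $N$, all these forms exceed $q^{-3N}$ in modulus at $f$. Their signs are then constant on a ball of radius $c'q^{-3N}$ around $f$. Finally, $f\mapsto d_f$ is locally analytic and nonconstant off a null set, so its derivative is nonzero almost everywhere. The ball therefore contains $g$ with $\delta(f,g)\ge cq^{-3N}$. ■

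# IV. Examples from Genomic Signal Processing

For DNA, $q=4$ and $p=6$. Almost every nucleotide mapping, even a real-valued one, therefore has correlation width $N^{-6+o(1)}$.

The Voss mapping has width zero already at $N=5$. The sequence $abccb$ has $E_1-E_2=2(D_f(ab)-D_f(ac))$ and $E_2=E_3$. It gives a tie under the Voss mapping, so all distances of an equivalent mapping must be equal. Consequently, the fixed-length assertion of [1, Theorem 4], that sufficiently small changes of the inner products are weakly equivalent, needs an additional hypothesis excluding such equalities.

Without affine independence, exact rigidity does not require commensurability. Put $\alpha=2^{1/3}$, and map $\mathtt A,\mathtt T,\mathtt G,\mathtt C$ to $0,1,\alpha,\alpha^2$. The relations force the Gram matrix of $g$, based at $g(\mathtt A)$, to have the form

$$\begin{pmatrix}x&y&z\\y&z&2x\\z&2x&2y\end{pmatrix}.$$

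Positive semidefiniteness gives $x,y,z\ge0$, $xz\ge y^2$, $2xy\ge z^2$ and $2yz\ge4x^2$. If one variable vanishes, all do. Otherwise, the two sides of the last three inequalities have the same product, so all three are equalities. Then $(x,y,z)$ is proportional to $(1,\alpha,\alpha^2)$, and Theorem 3 gives width zero for large $N$.

# V. Conclusion

For the cyclic correlation over at least three symbols, the limit in the weak equivalence theorem is unnecessary. Length four suffices for transformations of $\mathbb R^n$, $n\ge2$, and length three does not. For a single mapping, the width has worst-case order $1/N$, equals $N^{-p+o(1)}$ almost everywhere, and eventually vanishes exactly under the condition of Theorem 3. The two-sided estimate (4) is proved for affinely independent, incommensurable mappings. For the spectrum, the width decays faster than any power of $N$, but we have not determined its exact order.

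# APPENDIX

*Proof of Lemma 3:* All implied constants are absolute. Put $K=\lceil k^{9/4}\rceil$, so that $kK=o(\sqrt N)$.

We begin with a classical pigeonhole construction (see [13]). For subsets of $\{0,\dots,K\}$, the vector of power sums of orders $0,\dots,k-1$ takes at most $(K+2)^{k^2}<2^{K+1}$ values. So there are disjoint subsets $I_+,I_-$, not both empty, for which

$$F(\theta)=\sum_{\kappa\in I_+}e^{i\kappa\theta}-\sum_{\kappa\in I_-}e^{i\kappa\theta}$$

vanishes to order at least $k$ at 0. Put $L=k/(100K)$. Within distance $L$ of any point, $F$ differs from its Taylor polynomial of degree $k-1$ at that point by at most

$$(K+1)(KL)^k/k!\le30^{-k}.\tag{6}$$

Let $h\in\{2^{-1},2^{-2},\dots,2^{-3k}\}$. The function $|F|$ is even, and $\max|F|\ge1$ by Parseval's identity. So there is a least $\theta_h\in(0,\pi]$ with $|F(\theta_h)|=h$, and (6) gives $\theta_h>L$. Put $c_h=F(\theta_h)$.

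The Taylor polynomial at $\theta_h$ is bounded by $2h$ on $[\theta_h-L,\theta_h]$. By Markov's inequality for polynomials, its derivative there is at most $4k^2h/L$ in modulus. Together with (6), this gives

$$|F-c_h|\le h/100\quad\text{on }J=[\theta_h-L/(800k^2),\ \theta_h].$$

The length of $J$ is $1/(80000kK)$, whose ratio to $N^{-1/2}$ tends to infinity. Choose the integer $j=j_h$ for which $2\pi j\nu/N$ is nearest to the center of $J$. Then $1\le j=O(\sqrt N)$, $jK<N$, and $2\pi j(\nu+s)/N\in J$ for $s=-1,0,1$. For any $t$, the sets $t+jI_+$ and $t+jI_-$ are disjoint modulo $N$, and

$$x=\sum_{t'\in t+jI_+}\varphi(t')-\sum_{t'\in t+jI_-}\varphi(t')\quad\text{satisfies}\quad|x-c_h\varphi(t)|\le\sqrt3\,h/100 .$$

Let $\gamma=e^{2\pi i/3}$. The twelve vectors $b=i^r(\gamma^{-s},1,\gamma^s)$, for $0\le r\le3$ and $0\le s\le2$, have length $\sqrt3$. They form an orthogonal real basis of $\mathbb C^3$ together with its negatives. Call $t$ *good for $b$* if $|\varphi(t)-b|\le1/100$.

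A fixed positive proportion of all $t$ are good for each $b$. Indeed, $\varphi(t)=\zeta^{\nu t}(\zeta^{-t},1,\zeta^t)$. Restrict $t/N$ to a small fixed arc around $s/3$. On each run of $\lceil N/\nu\rceil=o(N)$ consecutive values in this arc, $\zeta^{\nu t}$ goes round the circle in steps of size $o(1)$. It therefore spends a fixed proportion of the run close to $i^r$.

A *switch of type $(h,b)$* is a pair $(t+j_hI_+,\,t+j_hI_-)$ with $t$ good for $b$. Its vector $x$ satisfies $|x-c_hb|\le0.03h$. A single good point, with $x=\varphi(t)$, satisfies the same bound with $h=c_h=1$. If $|\rho|\ge4h$, some $b$ has $\operatorname{Re}\langle\rho,c_hb\rangle\ge h|\rho|/\sqrt2$. Every $x$ of that type then satisfies

$$|\rho-x|^2\le|\rho|^2-1.35h|\rho|+3.2h^2\le(|\rho|-h/4)^2.\tag{7}$$

Choose 16 switches of each type, mutually disjoint and avoiding $X$. They occupy $O(kK)=o(\sqrt N)$ positions. The choice is possible because each step excludes at most $3\sqrt N(K+1)=o(N)$ values of $t$.

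Start with $B$ equal to the union of their sets $t+j_hI_-$. The residual $\rho=y-\sum_{t\in B}\varphi(t)$ has norm $O(kK)$. By (7), adding $O(kK)$ distinct good points outside $X$ and the switches reduces this norm to at most 4.

Now take $h=2^{-1},\dots,2^{-3k}$ in turn. Each stage starts with $|\rho|\le8h$. Replacing $t+j_hI_-$ by $t+j_hI_+$ in $B$ changes $\rho$ to $\rho-x$. By (7), at most 16 replacements give $|\rho|\le4h$. At the end, $|\rho|\le\varepsilon$ and $B$ has $o(\sqrt N)$ elements. ■
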